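# Minimax Rates for Estimating the Fractal Indices of Bivariate Gaussian Processes in Unknown Coordinates

Claude

*Autonomous unpublished manuscript*

**Abstract.** The fractal dimension of the trajectory of a multivariate process is invariant under bi-Lipschitz changes of coordinates, but its usual estimators are not.

We consider a bivariate stationary Gaussian process with fractal indices $0<\alpha_{11}\le\alpha_{22}<2$, observed at $n$ equally spaced points of $[0,1]$ through an unknown nonrandom bi-Lipschitz map. Under regularity and nondegeneracy conditions on the covariance, we estimate both indices and the dimension with error $n^{-\kappa+o(1)}$. Here $\kappa=1/2$ if $\alpha_{22}\le1$, and $\kappa=\max\{1/(1+\alpha_{22}),\,2/(4+\alpha_{22}-\alpha_{11})\}$ otherwise. A minimax lower bound with the same exponent holds already for independent Matérn components. In that family, $\kappa$ is the exact local minimax exponent at almost every pair of indices.

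## 1. Introduction

The fractal index of a Gaussian process is of interest largely because it determines the Hausdorff dimension of the trajectory. For real-valued processes under infill asymptotics, Hall and Wood [10] analyzed box counting, and Kent and Wood [11] obtained the rate $n^{-1/2}$ with increment-based estimators; see [8] for a survey. Amblard and Coeurjolly [2] treated multivariate fractional Brownian motion.

Zhou and Xiao [19] studied a bivariate stationary Gaussian process $\mathbf X=(X_1,X_2)^\top$ with fractal indices $\alpha_{11}\le\alpha_{22}$. They proved joint asymptotic normality of the increment-based estimators of $\boldsymbol\alpha=(\alpha_{11},\alpha_{22})$. Their motivation was the almost sure formula
$$\dim \mathrm{Gr}\,\mathbf X([0,1])=\Delta(\boldsymbol\alpha):=\min\Big\{\frac{2+\alpha_{22}-\alpha_{11}}{\alpha_{22}},\ 3-\frac{\alpha_{11}+\alpha_{22}}2\Big\}. \tag{1.1}$$
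It holds when $\det\mathrm{Cov}(\mathbf X(t)-\mathbf X(0))\ge c|t|^{\alpha_{11}+\alpha_{22}}$ for small $t$; see [18, Theorem 2.1] and [19, Appendix B].

The left side of (1.1) does not change when $\mathbf X$ is replaced by $G(\mathbf X)$ with $G$ bi-Lipschitz. The estimators, however, need the right coordinates. After a generic rotation both components have index $\alpha_{11}$, and $\alpha_{22}$ is hidden in their cross-dependence. The same happens for the pair $(X_1,\ g(X_1)+X_2)$ with a typical smooth $g$. Covering numbers change only by bounded factors under $G$, but this guarantees no better accuracy than $1/\ln n$. We ask how accurately the indices and the dimension can be estimated when $G$ is unknown.

Two special cases have been studied. Abry and Didier [1] handled linear $G$, for operator fractional Brownian motion, through the eigenvalues of wavelet covariance matrices. Chan and Wood [4] considered $g(X)$ for a real-valued process $X$ and $g\in C^7$, where no index is hidden. To our knowledge, neither a polynomial rate nor a lower bound reflecting the unknown coordinates is available for bi-Lipschitz $G$.

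Let $\mathbf X$ be centered, with covariances $C_{kl}(t)=\mathrm E[X_k(s)X_l(s+t)]$ and $C_{12}=C_{21}$. Put
$$H_k=\alpha_{kk}/2,\qquad Q=H_1+H_2,\qquad D_u=\mathrm{diag}(u^{H_1},u^{H_2}).$$
We assume the following for some $\varepsilon\in(0,1/2)$ and some integer $K\ge2$.

**(A1)** We have $\varepsilon\le H_1\le H_2\le1-\varepsilon$ and $C_{kk}(0)\le K$. For $0<u\le1$,
$$\Gamma(u):=D_u^{-1}\,\mathrm{Cov}(\mathbf X(u)-\mathbf X(0))\,D_u^{-1}=\Sigma+\sum_{q}\Sigma_qu^{\beta_q}+R(u).$$
The sum has at most $K$ terms, $\beta_q\in[\varepsilon,1/2)$, $\|\Sigma\|,\|\Sigma_q\|\le K$, and $\|R(u)\|\le Ku^{1/2}$.

**(A2)** Each $C_{kl}$ is $C^4$ on $(0,1]$, and $|C_{kl}^{(m)}(t)|\le Kt^{H_k+H_l-m}$ there for $1\le m\le4$.

**(A3)** $\mathbf X$ has a spectral density matrix $f(\lambda)\ge K^{-1}\mathrm{diag}\big((1+|\lambda|)^{-1-2H_1},(1+|\lambda|)^{-1-2H_2}\big)$.

The first two conditions are of the type used in [19]. The third keeps the components from being fully coherent. The data are
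$$Y_i=G(\mathbf x_i),\qquad \mathbf x_i=\mathbf X(i/n),\qquad i=1,\dots,n.$$
Here $G$ is an unknown nonrandom map from $\mathbb R^2$ to a metric space with metric $d$, and
$$K^{-1}|x-x'|\le d(G(x),G(x'))\le K|x-x'|.$$
We write $G\in\mathcal G(K)$. The trajectory of $G(\mathbf X)$ has dimension $\Delta(\boldsymbol\alpha)$.

Let $\theta=\min\{2H_2,\,1+H_2-H_1\}$ and
$$\kappa=\frac1{1+\max\{1,\theta\}}=\begin{cases}1/2,&\alpha_{22}\le1,\\[2pt] 1/(1+\alpha_{22}),&\alpha_{22}\ge1,\ \alpha_{11}+\alpha_{22}\le2,\\[2pt] 2/(4+\alpha_{22}-\alpha_{11}),&\alpha_{11}+\alpha_{22}\ge2.\end{cases} \tag{1.2}$$
Theorem 3.3 gives a single estimator, computed from the distances $d(Y_i,Y_j)$, with error $n^{-\kappa+o(1)}$ for every such $\mathbf X$ and $G$. The bound is uniform under a separation condition on the exponents, (A4) below. Theorem 3.4 shows that no estimator attains $n^{-\kappa}(\ln n)^{-7}$ uniformly, even for independent Matérn components and maps whose bi-Lipschitz constants tend to one. Thus unknown coordinates cost nothing in the exponent when $\alpha_{22}\le1$. When $\alpha_{22}>\max\{1,\alpha_{11}\}$, the rate $n^{-1/2}$ is impossible, although $\kappa>1/3$ always.

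The estimator counts near-returns of the path as a function of the time lag. Such counts underlie the correlation integral [9], recurrence plots [5, 15] and space–time separation plots [14]. Pairwise distances are used to estimate Hurst exponents in [17]. We show that the counts at dyadic lags nearly satisfy a linear recursion whose roots do not depend on $G$, and we recover the roots by a form of Prony's method [13]. When $\alpha_{11}+\alpha_{22}<2$, ordinary near-returns are too rare to give (1.2), and we also count pairs joined through earlier pieces of the path. Their analysis combines local nondeterminism [3, 12] with a doubling argument of the kind used to find short cycles in graphs.

In the lower bound, a random map absorbs the high-frequency effect of a change in $\alpha_{22}$. Additive noise plays this role in Gloter and Hoffmann [6]. As in variance estimation under random design [16], close pairs of points limit what can be absorbed.

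Several questions remain. We do not identify the factor $n^{o(1)}$ or a limit distribution, and we do not know whether uniformity requires (A4). Our estimator is designed for the optimal exponent, and we make no claim about moderate sample sizes.

Section 2 defines the estimators, and Section 3 states their properties and the lower bound. Section 4 treats bivariate Matérn processes. The main results are proved in Section 5, and the auxiliary results in the Appendix.

Constants $C,c>0$ may depend on $\varepsilon$, $K$ and a tuning parameter $\eta$. The constant implicit in $O(\eta)$ is absolute. Inequalities are asserted for large $n$. An event holds *with overwhelming probability* (w.o.p.) if its complement has probability $O(n^{-A})$ for every $A$, uniformly in the indices involved. Polynomially many such events may therefore be intersected.

## 2. The recurrence-based estimators

Fix $\varepsilon$, $K$ and a small $\eta>0$. First compute the pilot values
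$$\tilde H_1=-\frac{\ln\max_i d(Y_i,Y_{i+1})}{\ln n},\qquad \tilde H_2=-\frac{2\ln\min_i d(Y_i,Y_{i+1})}{\ln n}-1-\tilde H_1,$$
and round both to the nearest multiple of $\eta/100$. Let $\tilde Q$ and $\tilde\kappa$ be the corresponding values of $Q$ and $\kappa$. If the definitions below fail to make sense, set $\hat{\boldsymbol\alpha}=(1,1)$. Put
$$L_0=\lceil n^{1-2\tilde\kappa+\eta}\rceil,\quad L=L_0\lceil n^\eta\rceil,\quad h_0=\frac{L_0}n,\quad h=\frac Ln,\quad B=\big\lceil e^{\sqrt{\ln n}}\big\rceil.$$
Note that $B=n^{o(1)}$, while every positive power of $B$ dominates every power of $\ln n$.

Starting from index 1, form consecutive *blocks* $T_1,\dots,T_B$, each of $L\lfloor n/(2BL)\rfloor$ indices. Split each block into *windows* of $L$ consecutive indices, and each window into *runs* of $L_0$ consecutive indices. Let $I(i)$ be the run containing $i$. Let $T_b^-=T_1\cup\dots\cup T_{b-2}$, which is empty for $b\le2$.

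For each $b$ we define a relation $\sim_b$ on the metric space.

*Case I: $\tilde Q>1-3\eta$.* Let $r=h^{\tilde H_2}n^{-\eta}$, and write $y\sim_by'$ if $d(y,y')\le r$. The subscript $*$ stands for $2$ in this case.

*Case II: $\tilde Q\le1-3\eta$.* Define $r$ by $nr^2L_0=n^{\eta/2}$. For a run $I\subset T_b$, define recursively the set of runs reachable from $I$:
$$\mathcal R(I)=\{I\}\cup\bigcup\big\{\mathcal R(I(j)):\ j\in T_b^-,\ d(Y_i,Y_j)\le r\text{ for some }i\in I\big\}.$$
Write $y\sim_by'$ if there are $j,j'\in T_b^-$ with
$$d(y,Y_j)\le r,\qquad d(y',Y_{j'})\le r,\qquad \mathcal R(I(j))\cap\mathcal R(I(j'))\ne\emptyset.$$
The subscript $*$ stands for $1$ in this case.

Let $m_0=\lceil4/(\eta\varepsilon)\rceil$ and $M=(m_0+1)^2(K+5)^{\lceil1/\varepsilon\rceil}$. The recurrence counts are
$$N_j=\sum_{b=1}^B\sum_{i\in T_b}\sum_{\ell=L}^{2L-1}\mathbf 1\{Y_i\sim_bY_{i+2^j\ell}\},\qquad0\le j\le2M+3.$$
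For a polynomial $P(z)=\sum_qP_qz^q$, write $(PN)_j=\sum_qP_qN_{j+q}$.

Put $\tilde\zeta_0=\tilde Q$ and $\tilde\zeta_1=\tilde Q+2\tilde H_*$. Consider the polynomials $P(z)=\prod_{q=0}^{M+1}(z-2^{-\zeta_q})$ whose exponents lie in $[-1,m_0+5]$ and satisfy
$$|\zeta_e-\tilde\zeta_e|\le\varepsilon/4,\qquad|\zeta_q-\tilde\zeta_e|\ge\varepsilon/2\qquad(e=0,1;\ q\ge2). \tag{2.1}$$
Over this compact set, let $(\hat\zeta_q)$ be a measurable minimizer of $\max_{0\le j\le M+1}|(PN)_j|$. Define $\hat H_1,\hat H_2$ by
$$\hat H_1+\hat H_2=\hat\zeta_0,\qquad 2\hat H_*=\hat\zeta_1-\hat\zeta_0.$$
The estimators are $\hat{\boldsymbol\alpha}=(2\hat H_1,2\hat H_2)$ and $\Delta(\hat{\boldsymbol\alpha})$.

## 3. Asymptotic properties

For $\mathbf m=(m_1,m_2)$ with nonnegative integer entries, write $|\mathbf m|=m_1+m_2$ and $\mathbf m\cdot H=m_1H_1+m_2H_2$. Let $\mathcal S$ be the set of numbers $\mathbf m\cdot H-\gamma$, where $\gamma<1/2$ is a finite, possibly empty, sum of terms from $\{H_1,H_2,1-H_1,1-H_2,\beta_q\}$, repetitions allowed. Let $\mathcal S_0$ be the subset obtained with $|\mathbf m|\le m_0$. It has at most $M$ elements.

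**(A4)** Each of $0$, $2H_1$ and $2H_2$ is at distance at least $\varepsilon$ from every element of $\mathcal S$ different from it.

Since $\mathcal S$ has finitely many points in each bounded interval, any process satisfying (A1)–(A3) also satisfies (A4) after $\varepsilon$ is decreased. Let $\mathcal X(\varepsilon,K)$ be the class defined by (A1)–(A4).

### 3.1. The recurrence counts

In this subsection $\tilde H_1,\tilde H_2$ are deterministic numbers with $|\tilde H_k-H_k|\le\eta/50$, and $\eta/\varepsilon$ is below a small absolute constant. Then $h=n^{-2\kappa+O(\eta)}\le n^{-1/2}$. All statements are uniform over $\mathcal X(\varepsilon,K)$ and $\mathcal G(K)$.

Let $k_b(x,z)=\mathbf 1\{G(x)\sim_bG(x+z)\}$. In Case II, we multiply this by $\mathbf 1\{|D_{h_0}^{-1}z|\le B^2\}$. By (i) below this truncation is harmless, and we understand the counts to be computed from $k_b$. The function $k_b$ is determined by $G$ and $(\mathbf x_j)_{j\in T_b^-}$. For $i\in T_b$ and a window $J$, put
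$$S_i=\{z:k_b(\mathbf x_i,z)=1\},\qquad W_J=Lh^{-Q}\sum_{i\in J}|S_i|,$$
where $|S_i|$ is area. Let $N_{j,J}$ be the part of $N_j$ with $i\in J$.

Let $\varphi(w)=\sum_{\mathbf m}c_{\mathbf m}w^{\mathbf m}$ be the $\mathcal N(0,\Sigma)$ density; $\Sigma\ge cI$ by (6.2) below. Define
$$A_{\mathbf m}=c_{\mathbf m}\sum_i\sum_{\ell=L}^{2L-1}(\ell/n)^{-Q-\mathbf m\cdot H}\int_{S_i}z^{\mathbf m}\,dz,\qquad A^{(0)}=A_{(0,0)},\qquad A^{(1)}=\sum_{\substack{|\mathbf m|\le m_0\\ \mathbf m\cdot H=2H_*}}A_{\mathbf m}.$$

**Theorem 3.1.** *In both cases the following hold.*

(i) *W.o.p. the truncation changes no $k_b$. Moreover, $|D_h^{-1}z|\le n^{-\eta\varepsilon/2}$ for all $z\in S_i$.*

(ii) *$\mathrm EW_J^2+\mathrm EN_{j,J}^2\le n^{O(\eta)}$ for every window $J$ and every $j\le 2M+3$.*

(iii) *With probability tending to one, $\min\{|A^{(0)}|,|A^{(1)}|\}\ge n^{-O(\eta)}h^{-1}$.*

**Theorem 3.2.** (a) *Let $P$ have degree $M+2$ and bounded coefficients, and vanish at $2^{-Q-\sigma}$ for all $\sigma\in\mathcal S_0$. Then*
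$$\mathrm E(PN)_j^2\le n^{O(\eta)}h^{-1},\qquad 0\le j\le M+1.$$

(b) *For $0\le j\le2M+3$,*
$$\mathrm E\Big(N_j-\sum_{|\mathbf m|\le m_0}A_{\mathbf m}2^{-j(Q+\mathbf m\cdot H)}\Big)^2\le n^{O(\eta)}h^{\varepsilon-2}.$$

The map $G$ enters the amplitudes $A_{\mathbf m}$ but not the exponents. Both theorems are proved in the Appendix.

### 3.2. Upper and lower bounds

**Theorem 3.3 (Upper bound).** *There is an absolute constant $c_0$ such that, for $0<\eta\le\varepsilon/c_0$,*
$$\sup_{\mathbf X\in\mathcal X(\varepsilon,K)}\ \sup_{G\in\mathcal G(K)}\Pr\Big(|\hat{\boldsymbol\alpha}-\boldsymbol\alpha|+|\Delta(\hat{\boldsymbol\alpha})-\Delta(\boldsymbol\alpha)|>n^{-\kappa+c_0\eta}\Big)\to0. \tag{3.1}$$
*Moreover, there is one sequence of estimators, not depending on $\varepsilon,K,\eta$, that satisfies (3.1) for all $\varepsilon$, $K$ and $\eta>0$. In particular, it has error $n^{-\kappa+o(1)}$ in probability for every $\mathbf X$ satisfying (A1)–(A3) and every bi-Lipschitz $G$.*

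For the lower bound, let $f_H(\lambda)=(1+\lambda^2)^{-H-1/2}$. Let $\mathbf X^{\boldsymbol\alpha}$ have independent Matérn components with spectral densities $f_{H_1}$ and $f_{H_2}$. Write $\Pr_{\boldsymbol\alpha,G}$ for the resulting law of the data.

**Theorem 3.4 (Lower bound).** *Fix $0<\alpha_{11}\le\alpha_{22}<2$. Let $\delta_n=n^{-\kappa}(\ln n)^{-7}$ and $\boldsymbol\alpha_n=\boldsymbol\alpha+(0,2\delta_n)$. There are sets $\mathcal G_n$ of homeomorphisms of $\mathbb R^2$, with bi-Lipschitz constants $1+O(1/\ln n)$, such that*
$$\liminf_{n\to\infty}\ \inf_{\check\alpha}\ \max_{\boldsymbol\alpha'\in\{\boldsymbol\alpha,\boldsymbol\alpha_n\}}\ \sup_{G\in\mathcal G_n}\Pr\nolimits_{\boldsymbol\alpha',G}\big(|\check\alpha-\alpha'_{22}|\ge\delta_n\big)\ge\frac12.$$
*The infimum is over all measurable functions of $Y_1,\dots,Y_n\in\mathbb R^2$. The same holds for estimating $\Delta(\boldsymbol\alpha')$, with $c\delta_n$ in place of $\delta_n$ for some $c=c(\boldsymbol\alpha)>0$.*

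## 4. An example: nonsmooth bivariate Matérn processes

In the model of Gneiting, Kleiber and Schlather [7], each $C_{kl}$ is a multiple of a Matérn correlation with smoothness $\nu_{kl}$. Let $\rho$ be the colocated correlation.

**Proposition 4.1.** *Let $0<\nu_{11}\le\nu_{22}<1$, $\nu_{12}\ge(\nu_{11}+\nu_{22})/2$ and $\nu_{12}\neq1$. Suppose that $|\rho|$ is strictly below the largest value for which the model is valid. Then (A1)–(A3) hold with $H_k=\nu_{kk}$, so Theorem 3.3 applies.*

*Proof.* For noninteger $\nu$, the Matérn correlation equals $F_1(t^2)-|t|^{2\nu}F_2(t^2)$ with $F_1,F_2$ entire. For integer $\nu\ge2$, the second term carries a factor $\ln|t|$. This gives (A2) and
$$\Gamma_{kl}(u)=b_{kl}u^{2\nu_{kl}-H_k-H_l}+b'_{kl}u^{2-H_k-H_l}+O(u^{1/2}),$$
which is (A1). The model is valid exactly when $f_{12}^2\le f_{11}f_{22}$. Hence the assumption on $\rho$ gives $\sup f_{12}^2/(f_{11}f_{22})<1$, and (A3) follows. ∎

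For the values $(\nu_{11},\nu_{22})=(0.2,0.7)$ simulated in [19], we have $\kappa=5/12$.

**Proposition 4.2 (Local minimax exponent).** *Suppose that $0<\alpha_{11}<\alpha_{22}<2$ and that $1,\alpha_{11},\alpha_{22}$ are linearly independent over $\mathbb Q$. For each $\delta>0$ there is a neighborhood $U$ of $\boldsymbol\alpha$ with the following property. Uniformly over $\{\mathbf X^{\boldsymbol\alpha'}:\boldsymbol\alpha'\in U\}$ and $\mathcal G(2)$, the indices and the dimension can be estimated at rate $n^{-\kappa(\boldsymbol\alpha)+\delta}$, but not at rate $n^{-\kappa(\boldsymbol\alpha)-\delta}$.*

*Proof.* Conditions (A1)–(A3) hold uniformly near $\boldsymbol\alpha$, and each $\beta_q$ has the form $2-2H_k$. The differences in (A4) of size at most one are integer combinations of $1,H_1,H_2$ with bounded coefficients. Each such combination either vanishes identically or is bounded away from zero near $\boldsymbol\alpha$. So the family lies in one class $\mathcal X(\varepsilon,K)$ when $U$ is small. Apply Theorems 3.3 and 3.4 and the continuity of $\kappa$. ∎

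## 5. Proof of the main results

The lower bound rests on the following lemma, proved at the end of this section. Let $e_2=(0,1)^\top$. For distinct $x_1,\dots,x_n\in\mathbb R^2$ and $v\in\mathbb R^n$, put
$$\mathcal E(x,v)=\sum_iv_i^2+\sum_{i\ne l}\frac{(v_i-v_l)^2}{|x_i-x_l|^2}.$$

**Lemma 5.1.** *There is a random homeomorphism $G$ of $\mathbb R^2$, with law depending only on $n$ and bi-Lipschitz constant $1+O(1/\ln n)$, with the following property. If*
$$\max_i|x_i|\le\ln n,\qquad\min_{i\ne l}|x_i-x_l|\ge n^{-3},\qquad\mathcal E(x,v)\le(\ln n)^{-7}, \tag{5.1}$$
*then the total variation distance between the laws of $(G(x_i))_i$ and $(G(x_i+v_ie_2))_i$ is $o(1)$, uniformly in $x$ and $v$.*

**Proof of Theorem 3.3.** By Lemma 6.1, with probability tending to one the rounded pilot is one of at most 25 grid points satisfying $|\tilde H_k-H_k|\le\eta/50$. By a union bound we may treat it as deterministic, so Section 3.1 applies.

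Let $\zeta_0=Q$ and $\zeta_1=Q+2H_*$. Let $\zeta_2,\dots,\zeta_{M+1}$ list the other elements of $Q+\mathcal S_0$, padded with copies of $m_0+5$. By (A4) these exponents satisfy (2.1). Let $P$ be their polynomial and $\hat P$ the fitted one. By Theorem 3.2(a) and the choice of $\hat P$, with probability tending to one,
$$\max_{j\le M+1}|(\hat PN)_j|\le\max_{j\le M+1}|(PN)_j|\le n^{O(\eta)}h^{-1/2}. \tag{5.2}$$

Fix $e\in\{0,1\}$. Put $z_e=2^{-\zeta_e}$, $\hat z_e=2^{-\hat\zeta_e}$ and
$$F(z)=\frac{P(z)\hat P(z)}{(z-z_e)(z-\hat z_e)}.$$
The polynomial $(z-z_e)F$ is $P$ times a polynomial of degree $M+1$ with bounded coefficients. The same is true of $(z-\hat z_e)F$ with $\hat P$ in place of $P$. Applying both to $N$ and subtracting, we get from (5.2)
$$|\hat z_e-z_e|\,|(FN)_0|\le n^{O(\eta)}h^{-1/2}. \tag{5.3}$$

Next, $F$ vanishes at every point $2^{-Q-\mathbf m\cdot H}\ne z_e$ with $|\mathbf m|\le m_0$. By (2.1) and (A4), $|F(z_e)|\ge c$. Theorem 3.2(b) therefore gives, with probability tending to one,
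$$|(FN)_0-F(z_e)A^{(e)}|\le n^{O(\eta)}h^{\varepsilon/2-1}.$$
Since $h^{\varepsilon/2}\le n^{-\varepsilon/4}$, Theorem 3.1(iii) yields $|(FN)_0|\ge n^{-O(\eta)}h^{-1}$, provided $c_0$ is large enough. By (5.3),
$$|\hat\zeta_e-\zeta_e|\le n^{O(\eta)}h^{1/2}=n^{-\kappa+O(\eta)}.$$
This proves (3.1), because $\Delta$ is Lipschitz near the parameter set.

For the second assertion, take $(\varepsilon,K,\eta)=(1/j,\ j,\ 1/(c_0j))$ for $j\ge3$. Choose increasing $n_j$ such that the supremum in (3.1) is at most $1/j$ for $n\ge n_j$. Use the $j$th estimator when $n_j\le n<n_{j+1}$. The classes increase with $j$, so this sequence has the stated property. ∎

**Proof of Theorem 3.4.** Write $\delta=\delta_n$ and $H_2'=H_2+\delta$. Constants may now depend on $\boldsymbol\alpha$. We find a random $G$, independent of the process, for which the laws of the data under $\boldsymbol\alpha$ and $\boldsymbol\alpha_n$ are at total variation distance $o(1)$. The two-point testing bound then gives both assertions, since $|\Delta(\boldsymbol\alpha_n)-\Delta(\boldsymbol\alpha)|\ge2c\delta$.

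We use the following consequence of Pinsker's inequality. The laws $\mathcal N(0,V)$ and $\mathcal N(0,V')$ are at distance $o(1)$ if $\|V^{-1/2}V'V^{-1/2}-I\|_F\to0$.

*Step 1: the case $H_2\le1/2$.* Take $G$ to be the identity. We have $0\le f_{H_2}-f_{H_2'}\le\delta\ln(1+\lambda^2)f_{H_2}$. For $|\lambda|\le\pi n$, the sum of the right side over the points $\lambda+2\pi n\mathbb Z$ is at most $C\delta(\ln n)f_{H_2}(\lambda)$. The covariance matrices of the sampled second component therefore satisfy $0\le V-V'\le C\delta(\ln n)V$. The squared Frobenius norm above is at most $Cn\delta^2\ln^2n\to0$.

*Step 2: low frequencies.* Now let $H_2>1/2$ and $\Lambda=n^{2\kappa}$. Then $\Lambda\le n$ and $n^2\Lambda^{-\theta}=\Lambda$. Let $f^\circ$ equal $f_{H_2}$ on $[-\Lambda,\Lambda]$ and $f_{H_2'}$ elsewhere. Let $V^\circ$, $V'$ and $V'_\Lambda$ be the covariance matrices on the grid for $f^\circ$, $f_{H_2'}$ and $f_{H_2'}\mathbf 1_{[-\Lambda,\Lambda]}$. Then $0\le V^\circ-V'\le C\delta(\ln n)V'_\Lambda$ and $V'_\Lambda\le V'$, so
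$$\|V'^{-1/2}V^\circ V'^{-1/2}-I\|_F^2\le C\delta^2\ln^2n\ \mathrm{tr}(V'^{-1}V'_\Lambda).$$
With $\mathbf e_\lambda=(e^{\mathrm i\lambda j/n})_{j\le n}$, the trace equals $\int_{-\Lambda}^{\Lambda}f_{H_2'}(\lambda)\,\mathbf e_\lambda^*V'^{-1}\mathbf e_\lambda\,d\lambda$. Apply (6.1) to the real and imaginary parts of $e^{\mathrm i\lambda t}$, multiplied by a fixed cutoff equal to one on $[0,1]$. This gives $\mathbf e_\lambda^*V'^{-1}\mathbf e_\lambda\le C(1+|\lambda|)^{1+2H_2'}$. So the trace is at most $C\Lambda$, and the Frobenius norm tends to zero. It remains to compare $f_{H_2}$ with $f^\circ$.

*Step 3: high frequencies.* Construct $X_2$ and $X_2^\circ$, with densities $f_{H_2}$ and $f^\circ$, from the same spectral white noise. Their difference has spectral density at most $C\delta^2\ln^2(1+\lambda^2)f_{H_2}(\lambda)\mathbf 1\{|\lambda|>\Lambda\}$. Put $v_i=(X_2^\circ-X_2)(i/n)$ and $\tau_{il}=|i-l|/n$. Integration gives
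$$\mathrm Ev_i^2\le C\delta^2(\ln n)^2\Lambda^{-2H_2},\qquad\mathrm E(v_i-v_l)^2\le C\delta^2(\ln n)^2(\tau_{il}\wedge\Lambda^{-1})^{2H_2}.$$
By Gaussian tail bounds, w.o.p. $\max_i|\mathbf x_i|\le\ln n$ and
$$\mathcal E(\mathbf x,v)\le\delta^2\ln^4n\,\Big[n\Lambda^{-2H_2}+\sum_{i\ne l}\frac{(\tau_{il}\wedge\Lambda^{-1})^{2H_2}}{|\mathbf x_i-\mathbf x_l|^2}\Big]. \tag{5.4}$$

The density of $\mathbf x_i-\mathbf x_l$ is at most $C\tau_{il}^{-Q}$. Hence $\min_{i\ne l}|\mathbf x_i-\mathbf x_l|\ge n^{-3}$ with probability tending to one, and
$$\mathrm E\big[|\mathbf x_i-\mathbf x_l|^{-2};\ |\mathbf x_i-\mathbf x_l|\ge n^{-3}\big]\le C\tau_{il}^{-Q}\ln n.$$
For $0<\tau\le1$ we have $\tau^{-Q}(\tau\wedge\Lambda^{-1})^{2H_2}\le\Lambda^{-\theta}/\tau$. So the bracket in (5.4), on the separation event, has expectation at most $Cn^2\Lambda^{-\theta}\ln^2n=C\Lambda\ln^2n$. With probability tending to one,
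$$\mathcal E(\mathbf x,v)\le\delta^2\Lambda\ln^7n=(\ln n)^{-7}.$$
Thus (5.1) holds with probability tending to one. Applying Lemma 5.1 conditionally on $(\mathbf x,v)$ completes the proof. ∎

**Proof of Lemma 5.1.** Let $\psi(y)=(1-|y_1|)_+(1-|y_2|)_+$ and $\psi_{jk}(y)=\psi(2^jy-k)$ for $k\in\mathbb Z^2$. Use the indices $0\le j\le j_n=\lceil4\log_2n\rceil$ and $|2^{-j}k|\le n$. For a coefficient vector $\xi$, put
$$g_\xi=(\ln n)^{-3}\sum_{j,k}\xi_{jk}2^{-j}\psi_{jk}.$$
If $\|\xi\|_\infty\le2\ln n$, then $|g_\xi|\le1$ and $g_\xi$ has Lipschitz constant $O(1/\ln n)$. In that case let $G_\xi$ be the *inverse* of $y\mapsto y+g_\xi(y)e_2$. Otherwise let $G_\xi$ be the identity. We take $\xi$ standard Gaussian. The event $\Omega=\{\|\xi\|_\infty\le\ln n\}$ holds w.o.p.

*Interpolating $v$.* For $\xi\in\Omega$, let $y_i=G_\xi(x_i)$. Then $|y_i-y_l|\ge|x_i-x_l|/2$. Call $(j,k)$ *active* if $\psi_{jk}(y_i)>0$ for some $i$, and let $i(j,k)$ be the least such $i$. Put $F_j=\sum_{k\text{ active}}v_{i(j,k)}\psi_{jk}$ and $F_{-1}=0$. Define
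$$d_{jk}=v_{i(j,k)}-F_{j-1}(2^{-j}k)$$
for active $(j,k)$, and $d_{jk}=0$ otherwise.

The function $F_{j-1}$ is bilinear on each square of the level-$j$ grid, and inactive hats vanish at the $y_i$. Hence $\sum_kd_{jk}\psi_{jk}(y_i)=F_j(y_i)-F_{j-1}(y_i)$. No hat of level $j_n$ meets two of the points, so
$$\sum_{j,k}d_{jk}\psi_{jk}(y_i)=F_{j_n}(y_i)=v_i. \tag{5.5}$$

Let $j\ge1$ and $i=i(j,k)$. If $\psi_{j-1,k'}(2^{-j}k)>0$, then $\psi_{j-1,k'}(y_i)>0$, because $\psi_{j-1,k'}\ge\psi_{j-1,k'}(2^{-j}k)\psi_{jk}$. Therefore $F_{j-1}(2^{-j}k)$ is a convex combination of values $v_l$ with $|y_l-y_i|\le6\cdot2^{-j}$. At each level, a given $i$ equals $i(j,k)$ for at most four $k$. It follows that
$$\sum_{j,k}4^jd_{jk}^2\le4\sum_iv_i^2+4\sum_{i\ne l}(v_i-v_l)^2\sum_{j:\,2^j\le6/|y_i-y_l|}4^j\le C\mathcal E(x,v).$$
So the vector $U(y)=(2^jd_{jk}\ln^3n)_{j,k}$ satisfies $|U(y)|^2\le\vartheta^2:=C/\ln n$. It depends on $y$ only through the set $\{(i,j,k):\psi_{jk}(y_i)>0\}$, so it takes finitely many values.

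*Shifting the coefficients.* On $\Omega$, define $\Phi_\pm(\xi)=\xi\pm U(y(\xi))$. These vectors have sup norm at most $2\ln n$. By (5.5),
$$G_{\Phi_\pm(\xi)}(x_i\pm v_ie_2)=y_i(\xi).$$
Thus $\Phi_\pm(\xi)$ determines $y(\xi)$, and hence $\xi$. So each $\Phi_\pm$ is an injective piecewise translation. With $Z=\langle\xi,U(y(\xi))\rangle$, every Borel set $\Omega'\subset\Omega$ satisfies
$$\Pr(\xi\in\Phi_\pm(\Omega'))=\mathrm E[e^{\mp Z-|U|^2/2};\Omega'].$$
Taking $\Omega'=\Omega$ and both signs gives $\mathrm E[\cosh Z;\Omega]\le e^{\vartheta^2/2}$. Therefore $\mathrm E[Z^2;\Omega]=o(1)$. For any Borel set $\mathcal A\subset(\mathbb R^2)^n$, the inequality $e^s\ge1+s$ now gives
$$\Pr\big((G_\xi(x_i+v_ie_2))_i\in\mathcal A\big)\ge\mathrm E\big[e^{-Z-|U|^2/2};\ \Omega,\ y(\xi)\in\mathcal A\big]\ge\Pr\big((G_\xi(x_i))_i\in\mathcal A\big)-o(1),$$
uniformly in $\mathcal A$. ∎

## 6. Appendix

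### A. Conditional distributions and the pilot values

For a compactly supported $C^2$ function $\phi:\mathbb R\to\mathbb R^2$, let
$$\|\phi\|_H^2=\sum_k\int|\hat\phi_k(\lambda)|^2(1+|\lambda|)^{1+2H_k}d\lambda.$$
Fourier inversion, the Cauchy–Schwarz inequality and (A3) give, for $a_j\in\mathbb R^2$,
$$\Big|\sum_ja_j^\top\phi(t_j)\Big|\le C\|\phi\|_H\Big\|\sum_ja_j^\top\mathbf X(t_j)\Big\|_{L^2}. \tag{6.1}$$
Fix a smooth $\chi$ supported in $(-1,1)$ with $\chi(0)=1$. For $0<\rho\le1$, the bump $\chi((\cdot-t)/\rho)v$ has norm at most $C|D_\rho^{-1}v|$. Insert it in (6.1) with $v=D_\rho^2a$, where $a$ is the coefficient of $\mathbf X(t)$. As in [12], we obtain
$$\mathrm{Cov}\big(\mathbf X(t)\mid\mathbf X(t_1),\dots,\mathbf X(t_l)\big)\ge cD_\rho^2\qquad\text{if }\min_j|t-t_j|\ge\rho. \tag{6.2}$$
In particular, the conditional density is at most $C\rho^{-Q}$.

Let $\mathcal F_i=\sigma(\mathbf x_1,\dots,\mathbf x_i)$. For $i\ge2$, the conditional covariance of $\mathbf x_i$ given $\mathcal F_{i-1}$ lies between $cD_{1/n}^2$ and $CD_{1/n}^2$.

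If $E_i\in\mathcal F_i$ and $p_i=\Pr(E_i\mid\mathcal F_{i-1})$, then for any fixed range of indices, w.o.p.
$$\tfrac12\sum p_i-\ln^2n\le\sum\mathbf 1_{E_i}\le2\sum p_i+\ln^2n. \tag{6.3}$$
Indeed, $\exp\sum(\mathbf 1_{E_i}-2p_i)$ and $\exp\sum(p_i/2-\mathbf 1_{E_i})$ are supermartingales.

**Lemma 6.1.** *Before rounding, $\tilde H_k-H_k\to0$ in probability, uniformly over $\mathcal X(\varepsilon,K)$ and $\mathcal G(K)$.*

*Proof.* Bounded factors do not matter, so we may take $G$ to be the identity. By Gaussian tail and density bounds, the largest increment lies between $n^{-H_1}/\ln n$ and $n^{-H_1}\ln n$ with probability tending to one.

Let $r_\pm=n^{-(1+Q)/2\pm\delta}$ with $0<\delta\le\varepsilon$, so that $r_+\le n^{-H_2}$. The probability that some increment is shorter than $r_-$ is at most $Cn^{1+Q}r_-^2\to0$.

The conditional mean of $D_{1/n}^{-1}(\mathbf x_i-\mathbf x_{i-1})$ given $\mathcal F_{i-1}$ has bounded second moment. So, with probability tending to one, its norm is at most $(\ln n)^{1/4}$ for at least half of the indices. For these indices, the increment is shorter than $r_+$ with conditional probability at least $r_+^2n^{Q-o(1)}=n^{-1+2\delta-o(1)}$. By (6.3), some increment is shorter than $r_+$. ∎

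### B. Proof of Theorem 3.1 in Case I

Put $\varrho=rh^{-H_2}$, so $n^{-2\eta}\le\varrho\le n^{-\eta/2}$. The set $S_i$ contains the disc of radius $r/K$ about zero and lies in the disc of radius $Kr$. This gives (i). Since $Q\ge1-4\eta$, we have $\kappa=1/(2+H_2-H_1)+O(\eta)$. Hence
$$W_J\asymp\mu:=L^2r^2h^{-Q}=n^2h^{2+H_2-H_1}\varrho^2=n^{O(\eta)}.$$

Each indicator in $N_{j,J}$ has mean at most $Cr^2h^{-Q}$. Consider two distinct indicators, for the time pairs $(t,t+u)$ and $(t',t'+u')$. Let
$$\rho=\max\{|t-t'|,\ |t+u-t'-u'|\}\le Ch.$$
Either the leftmost or the rightmost of the four times is at distance at least $\min\{\rho,h\}\ge c\rho$ from the other three. Conditioning on those three and using (6.2), we see that the product of the indicators has mean at most $Cr^4h^{-Q}\rho^{-Q}$. Given the first pair, $O(l)$ second pairs have $\rho=l/n$. Since $\sum_{l\le CL}l(l/n)^{-Q}\le CL^2h^{-Q}$, we get $\mathrm EN_{j,J}^2\le C(\mu+\mu^2)$. This proves (ii).

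Clearly $A^{(0)}\asymp\mu/h$, and $|A_{\mathbf m}|\le CA^{(0)}\varrho^{|\mathbf m|}h^{m_1(H_2-H_1)}$. If $H_1=H_2$, then $A^{(1)}$ comes from the negative definite quadratic part of $\varphi$, so $|A^{(1)}|\asymp\varrho^2A^{(0)}$. Otherwise $H_2-H_1\ge\varepsilon$ by (A4), since $Q\in\mathcal S$. Then $|A_{(0,2)}|\asymp\varrho^2A^{(0)}$. Every other term of $A^{(1)}$ has $m_1\ge1$ and $|\mathbf m|\ge2$, so it is smaller by a factor $O(h^\varepsilon)$. This proves (iii). ∎

### C. Proof of Theorem 3.1 in Case II

Here $Q\le1-2\eta$ and $nr^2\le1$. Also $\tilde\kappa(1+2\tilde H_2)\le1$, which gives $n^2h_0^{1+2H_2}\ge n^{\eta/2}$, that is, $r\le h_0^{H_2}$.

*Step 1: proof of (i).* W.o.p. $\max_i|\mathbf x_i|\le\ln n$, and $|D_{h_0}^{-1}(\mathbf x_i-\mathbf x_{i'})|\le\ln n$ whenever $i,i'$ are in the same run. If $G(x)\sim_bG(x')$, then $x$ and $x'$ are joined by $O(B)$ moves within runs and $O(B)$ jumps of length at most $Kr$. So $|D_{h_0}^{-1}(x'-x)|\le CB\ln n\le B^2$, and the truncation has no effect. For $z\in S_i$ we always have $|D_h^{-1}z|\le B^2n^{-\eta H_1}\le n^{-\eta\varepsilon/2}$.

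*Step 2: occupation bounds.* Let $S$ be an $\mathcal F_i$-measurable Borel set, where $i\ge0$. Let $Z$ count the $j\in(i,i+l]$ with $\mathbf x_j\in S$. Ordering the indices and conditioning successively, we get from (6.2)
$$\mathrm E[Z^p\mid\mathcal F_i]\le p!\Big(1+C|S|\sum_{j=1}^l(j/n)^{-Q}\Big)^p\le p!\,(1+Cl^{1-Q}n^Q|S|)^p.$$
These moment bounds give an exponential tail, so w.o.p.
$$Z\le C\ln^2n\,(1+l^{1-Q}n^Q|S|). \tag{6.4}$$
Apply this to all index intervals and all rectangles with corners in $n^{-1}\mathbb Z^2\cap[-n,n]^2$. It follows that w.o.p. (6.4) holds simultaneously for all axis-parallel rectangles with sides at least $1/n$.

Let $V_b$ be the union of the discs of radius $Kr$ about the points $\mathbf x_j$, $j\in T_b^-$. For any such rectangle $S$ with $|S|\ge1/n$,
$$|V_b\cap S|\le\int_{|z|\le Kr}\#\{j:\mathbf x_j\in S-z\}\,dz\le Cnr^2|S|\ln^2n. \tag{6.5}$$

*Step 3: proof of (ii).* The conditional density of $\mathbf x_i$ given $\mathcal F_{i-1}$ is at most a translate of $Cn^Q\exp(-c|D_{1/n}^{-1}x|^2)$. By (6.4), each rectangle with sides $n^{-H_1}$ and $n^{-H_2}$ contains at most $Cn^{1-Q}\ln^2n$ sample points. Summing over a grid of these rectangles shows that $\Pr(\mathbf x_i\in V_b\mid\mathcal F_{i-1})\le Cnr^2\ln^2n$ for all $i$ after $T_b^-$.

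Since $Lnr^2\le2n^{3\eta/2}$, (6.3) shows that w.o.p. any $CL$ consecutive indices after $T_b^-$ include at most $n^{2\eta}$ visits to $V_b$. Now $k_b(x,z)=1$ forces $x\in V_b$ and $x+z\in V_b$. Hence $N_{j,J}\le n^{4\eta}$. By (6.5), also $|S_i|\le n^{o(1)}nr^2h_0^Q\mathbf 1_{V_b}(\mathbf x_i)$, so $W_J\le n^{4\eta}$. These bounds hold w.o.p., and both variables are at most a power of $n$. This proves (ii).

*Step 4: marked indices.* Define the *level* of a run $I$, and of its indices, as $\lfloor\log_2\#\mathcal R(I)\rfloor$. There are $O(\ln n)$ levels. Call $i\in T_b$ *marked* if $d(Y_i,Y_j)\le r$ for some $j\in T_b^-$ of the same level as $i$. Then
$$Y_i\sim_bY_{i'}\quad\text{for any two marked indices }i,i'\text{ of one run }I\subset T_b. \tag{6.6}$$
To see this, let $q$ be the level of $I$, and let $j,j'$ be the witnesses. The sets $\mathcal R(I(j))$ and $\mathcal R(I(j'))$ each have at least $2^q$ elements. Both lie in $\mathcal R(I)$, which has fewer than $2^{q+1}$ elements. So they intersect.

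We claim that w.o.p. at least half of the runs contain at least $n^{\eta/4}$ marked indices.

Divide the plane into square *pixels* of side $r'=r/(2K)$. Group the pixels into *tiles* that are $\lceil n^{-H_k}/(r'\ln n)\rceil$ pixels long in direction $k$. The area $\mathfrak a$ of a tile satisfies $n\mathfrak a\ge n^{2\eta}/\ln^2n$.

Call a pixel $(b,q)$-*occupied* if it contains a point $\mathbf x_j$ of level $q$ with $j\in T_b^-$. Let $O_{bq}$ be the union of these pixels. Let $U_{bq}$ be the union of the tiles in which they form a fraction at least $nr^2/B$. Both sets are determined by the data in $T_b^-$. If $i\in T_b$ has level $q$ and $\mathbf x_i\in O_{bq}$, then $i$ is marked.

Call an index $i\in T_b$ of level $q$ *poor* if $\mathbf x_i\notin U_{bq}$. Fix a tile and a level. Let $T_b$ be the last block containing a poor index with that tile and level. By (6.4), each pixel contains at most $C\ln^2n$ points. So the tile contains at most $Cn\mathfrak aB^{-1}\ln^2n$ points of that level from $T_b^-$. Again by (6.4), it contains at most $Cn\mathfrak aB^{Q-1}\ln^2n$ points from $T_{b-1}\cup T_b$. At most $C\mathfrak a^{-1}\ln^2n$ tiles are visited. The total number of poor indices is therefore at most
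$$CnB^{-2\eta}\ln^5n=o(n).$$
Consequently, at least half of the runs have at least $L_0/2$ indices that are not poor.

Two pixels in one tile differ by a translation $z$ with $|z_k|\le n^{-H_k}/\ln n$. Let $p$ be the conditional density of $\mathbf x_i$ given $\mathcal F_{i-1}$. Then $p(x+z)\ge cp(x)$ whenever the Mahalanobis distance from $x$ to the conditional mean is at most $\ln n$. Averaging over the pairs of pixels in each tile gives, for $i\in T_b$,
$$\Pr(\mathbf x_i\in O_{bq}\mid\mathcal F_{i-1})\ge\frac{c\,nr^2}B\Big(\Pr(\mathbf x_i\in U_{bq}\mid\mathcal F_{i-1})-\frac1n\Big).$$
Apply (6.3) to both events, for every run and every fixed $q$. W.o.p., any run in $T_b$ with at least $L_0/2$ visits to $U_{bq}$ has at least
$$cL_0nr^2/B-\ln^2n\ge n^{\eta/4}$$
visits to $O_{bq}$. This holds for all $q$ at once, so we may take $q$ to be the level of the run. The claim follows.

*Step 5: proof of (iii).* In a run given by the claim, let $i$ be the first marked index. By (6.6), at least $n^{\eta/4}-1$ of the next $L_0$ points lie in the $\mathcal F_i$-measurable set $\mathbf x_i+S_i$. W.o.p. (6.4) holds for this set for every $i$, and it forces
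$$|S_i|\ge h_0^Q/L_0.$$
By (6.5), the part of $S_i$ where $|z_1|\le n^{-\eta}h_0^{H_1}$ has area at most
$$n^{-\eta+o(1)}nr^2h_0^Q=n^{-\eta/2+o(1)}h_0^Q/L_0\le|S_i|/2.$$
Hence $\int_{S_i}z_1^2\,dz\ge\frac12n^{-2\eta}h_0^{2H_1}h_0^Q/L_0$. There are at least $c/h_0$ such indices, so
$$A^{(0)}\ge c\,Lh^{-Q}h_0^{Q-1}/L_0\ge c/h.$$

The odd coefficients of $\varphi$ vanish. So $A^{(1)}=A_{(2,0)}$ if $H_1<H_2$, while $A^{(1)}$ comes from the whole quadratic part of $\varphi$ if $H_1=H_2$. In both cases the quadratic form involved is at most $-cw_1^2$. Therefore
$$|A^{(1)}|\ge cn^{-2\eta}(h_0/h)^{2H_1}h^{-1}\ge n^{-5\eta}h^{-1}.\qquad∎$$

### D. Proof of Theorem 3.2

Let $i<i'$ lie in the same block $T_b$. Put $t=i/n$ and $t'=i'/n$, and suppose that $\tau=t'-t\ge n^\eta h$. Let $\mathcal H$ be generated by $\mathbf x_i$, $\mathbf x_{i'}$ and $(\mathbf x_j)_{j\in T_b^-}$. The sets $S_i$ and $S_{i'}$ are $\mathcal H$-measurable. For $u,u'\in[h,2^{2M+4}h]$, let $p_{u,u'}$ be the conditional density, given $\mathcal H$, of the pair
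$$Z=D_u^{-1}(\mathbf X(t+u)-\mathbf X(t)),\qquad Z'=D_{u'}^{-1}(\mathbf X(t'+u')-\mathbf X(t')).$$
Let $\omega(u)$ be the vector consisting of the numbers $(u/\tau)^{H_k}$, $(u/\tau)^{1-H_k}$, $(u/\tau)^{\beta_q}$ and the entries of $R(u)$.

**Lemma 6.2.** *There is a polynomial $\Psi(\omega,w,\omega',w')$ of bounded degree, and of degree at most $m_0$ in each of $w$ and $w'$, whose coefficients are $\mathcal H$-measurable and do not depend on $u,u'$. For each $u,u'$, w.o.p. these coefficients are at most $n^{o(1)}$ in size and*
$$p_{u,u'}(w,w')=\Psi(\omega(u),w,\omega(u'),w')+O(n^{o(1)}h/\tau)\qquad\text{for }|w|,|w'|\le n^{-\eta\varepsilon/2}.$$
*On the same event, $p_{u,u'}$ and its two marginals are uniformly within $n^{o(1)}(h/\tau)^\varepsilon$ of $\varphi(w)\varphi(w')$ and of $\varphi$, respectively.*

We first deduce the theorem.

**Proof of Theorem 3.2.** By the triangle inequality in $L^2$ it suffices to treat one block, at the cost of a factor $B^2=n^{o(1)}$. Expand each square as a sum over pairs of windows $J,J'$. Write $|J-J'|$ for the difference of their positions in the list of windows, and call the pair *far* if $|J-J'|>n^\eta+1$. The exceptional events of Lemma 6.2 are negligible, since all variables are polynomially bounded.

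(a) By Theorem 3.1(ii), the pairs that are not far contribute at most $n^{O(\eta)}h^{-1}$.

For a far pair, fix $i\in J$, $i'\in J'$ and $\ell,\ell'$. Put $u_q=2^{j+q}\ell/n$ and $u'_q=2^{j+q}\ell'/n$. The conditional expectation of the corresponding product, given $\mathcal H$, is
$$\int_{S_i}\int_{S_{i'}}\sum_{q,q'}P_qP_{q'}(u_qu'_{q'})^{-Q}\,p_{u_q,u'_{q'}}\big(D_{u_q}^{-1}z,\ D_{u'_{q'}}^{-1}z'\big)\,dz'\,dz. \tag{6.7}$$
By Theorem 3.1(i), we may insert the expansion of Lemma 6.2. For each monomial of $\Psi$, the double sum factors into a sum over $q$ and a sum over $q'$.

Consider the first factor. If it involves an entry of $R$, it is $O(h^{-Q}h^{1/2})$. Otherwise it is a multiple of $\sum_qP_qu_q^{-Q-\mathbf m\cdot H+\gamma}$, where $|\mathbf m|\le m_0$ and $\gamma$ is the total power of $u/\tau$. If $\gamma<1/2$, this sum is zero by the assumption on $P$. If $\gamma\ge1/2$, the factor is $O(h^{-Q}(h/\tau)^{1/2})$. The same holds for the second factor. Hence (6.7) is at most $n^{o(1)}h^{-2Q}|S_i||S_{i'}|\,h/\tau$ in absolute value.

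Summing over $i,i',\ell,\ell'$, the far pairs contribute at most
$$n^{o(1)}\sum_{J\ne J'}\frac{\mathrm E[W_JW_{J'}]}{|J-J'|}\le n^{O(\eta)}h^{-1}.$$

(b) Form $\bar N_j$ from $N_j$ by replacing the indicator with starting index $i$ and lag $u=2^j\ell/n$ by $\int_{S_i}u^{-Q}\varphi(D_u^{-1}z)\,dz$. The part of $\bar N_j$ from a window $J$ is at most $CW_J$. So the pairs that are not far again contribute at most $n^{O(\eta)}h^{-1}$ to $\mathrm E(N_j-\bar N_j)^2$.

For a far pair, the conditional expectation of a product of two differences is $(uu')^{-Q}$ times the integral over $S_i\times S_{i'}$ of
$$p_{u,u'}(w,w')-p(w)\varphi(w')-\varphi(w)p'(w')+\varphi(w)\varphi(w').$$
Here $p,p'$ are the marginals, $w=D_u^{-1}z$ and $w'=D_{u'}^{-1}z'$. By the last assertion of Lemma 6.2, the far pairs contribute at most
$$n^{o(1)}\sum_{J\ne J'}\frac{\mathrm E[W_JW_{J'}]}{|J-J'|^{\varepsilon}}\le n^{O(\eta)}h^{\varepsilon-2}.$$
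Finally, replace $\varphi$ in $\bar N_j$ by its Taylor polynomial of degree $m_0$. By Theorem 3.1(i), the error is at most $Cn^{-2}\sum_JW_J$. The result is $\sum_{|\mathbf m|\le m_0}A_{\mathbf m}2^{-j(Q+\mathbf m\cdot H)}$. ∎

**Proof of Lemma 6.2.** Let $\mathcal T^-=\{j/n:j\in T_b^-\}$, let $t^-$ be its largest element, and let $\mathcal T=\mathcal T^-\cup\{t,t'\}$. If $\mathcal T^-$ is empty, omit the terms that refer to it. For $\phi:\mathcal T\to\mathbb R^2$, let $\xi(\phi)$ be the unique linear combination of the variables $X_k(s)$, $s\in\mathcal T$, with $\mathrm E[\xi(\phi)\mathbf X(s)]=\phi(s)$ on $\mathcal T$. By (6.1), $\|\xi(\phi)\|_{L^2}$ is at most $C$ times the $H$-norm of any extension of $\phi$.

Suppose that $\phi$ agrees on $\mathcal T^-$ with $g\in C^2[0,t^-]$. The gap $t-t^-$ is at least $\max\{\tau,1/(3B)\}$. Extend $g$, cut it off within this gap, and add bumps of width $\tau/2$ at $t$ and $t'$. This gives
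$$\|\xi(\phi)\|_{L^2}\le C\big(B^2\|g\|_{C^2}+|D_\tau^{-1}\phi(t)|+|D_\tau^{-1}\phi(t')|\big). \tag{6.8}$$

We have $\mathrm E[Z_k\mid\mathcal H]=\xi(\phi)$, where $\phi_l(s)=u^{-H_k}(C_{kl}(t+u-s)-C_{kl}(t-s))$. Put $x=u/\tau$. At $s=t$,
$$\phi_l(t)=-\tfrac12x^{H_l}\Gamma_{kl}(u)\,\tau^{H_l}.$$
For $s\ne t$, Taylor's formula gives
$$\phi_l(s)=x^{1-H_k}\,\tau^{1-H_k}C'_{kl}(t-s)+\text{remainder}.$$
By (A2), at $s=t'$ the coefficient of $x^{1-H_k}$ is $O(\tau^{H_l})$ and the remainder is $O(x\tau^{H_l})$. On $[0,t^-]$, their $C^2$ norms are $O(B^3)$ and $O(xB^4)$. So (6.8) and the linearity of $\xi(\cdot)$ give
$$\mathrm E[Z_k\mid\mathcal H]=x^{1-H_k}\xi_k+\sum_lx^{H_l}\Gamma_{kl}(u)\,\xi'_l+x\,\xi''_k(u). \tag{6.9}$$
The variables $\xi_k,\xi'_l,\xi''_k(u)$ are centered Gaussian and $\mathcal H$-measurable, with standard deviations $O(B^6)$. Only $\xi''_k$ depends on $u$. W.o.p. all of them are at most $B^7$ in size. The same expansion holds for $Z'$, with $x'=u'/\tau$.

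Unconditionally, $\mathrm{Cov}(Z)=\Gamma(u)$ and $\mathrm{Cov}(Z')=\Gamma(u')$. By (A2) and $3-H_k-H_l\ge1$,
$$\mathrm{Cov}(Z_k,Z'_l)=-x^{1-H_k}x'^{\,1-H_l}\,\tau^{2-H_k-H_l}C''_{kl}(\tau)+O(h/\tau),$$
and $\tau^{2-H_k-H_l}C_{kl}''(\tau)$ is bounded.

Let $\mathbf a$ be the conditional mean of $(Z,Z')$, and write its conditional covariance as $\mathrm{diag}(\Sigma,\Sigma)+\Xi$. The conditional covariance is the unconditional one minus $\mathrm{Cov}(\mathbf a)$. By (A1) and (6.9), each entry of $\mathbf a$ and $\Xi$ is therefore a polynomial in $(\omega(u),\omega(u'))$ without constant term, plus $O(n^{o(1)}h/\tau)$. The coefficients are at most $n^{o(1)}$ in size and do not depend on $u,u'$. In particular,
$$|\mathbf a|+\|\Xi\|\le n^{o(1)}(h/\tau)^\varepsilon\le n^{-\eta\varepsilon/2}.$$

The Gaussian density is a smooth function of $\Xi$ and of $(w,w')-\mathbf a$, and its derivatives of each order are bounded for small $\Xi$. This proves the last assertion of the lemma. For the first, expand this function about zero to order $m_0$. The remainder is $O(n^{-m_0\eta\varepsilon/2})=O(n^{-2})$. Substituting the polynomial parts of $\mathbf a$ and $\Xi$ gives $\Psi$. ∎
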